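# A Sampling Theorem for Remote Inference from the Latest Feature: Critical Rate and Optimal Feature Length for Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a remote inference system in which a receiver estimates a stationary Gaussian signal, in mean square, from the most recently delivered feature. A feature is a window of consecutive noisy samples, each sample costs one channel use, and the scheduler does not see the signal values. For every source with a spectral density, we determine the critical channel rate above which the inference error vanishes with the noise. If the spectrum occupies a fraction $W$ of all frequencies, this rate is at least
$$R(W)=\frac{2\sin(\pi W/2)}{1-\sin(\pi W/2)},$$
which exceeds $\pi$ times the Nyquist rate. Equality holds for low-pass sources whose density is continuous and bounded below inside the band, including the Jakes fading model. For these sources, sending arbitrary subsets of past samples does not lower the critical rate. For window features from the same sources, we also find the exact high-SNR error exponent at every rate, and a feature length and update period that attain it. The critical rate and the exponent are extended to many sources, of finitely many types, under a per-slot channel constraint.

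## I. Introduction

A receiver that tracks a fading channel or a moving machine must work from old measurements. A longer sequence of measurements lets it predict further ahead, but takes more channel resources to send. The *feature length* and the *age of information* (AoI) therefore have to be designed together.

Shisher, Ji, Hou, and Sun [1] formulated this co-design problem. Their algorithms take the inference error, as a function of AoI and feature length, as an input. In their channel prediction experiments, co-design reduces the error by up to four orders of magnitude, but most of the gain disappears when many sources share the channels. This suggests a fundamental limit. *How many channels does a source need for accurate remote inference, and how does the error decay when it has more?*

Sampling theory suggests that the Nyquist rate should be enough. We show that it never is for Gaussian sources with a spectral density and quadratic loss. We use the multiple-channel model of [1], in which scheduling is signal-agnostic and the predictor uses only its latest feature. The contributions are as follows.

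- We determine how the inference error depends on AoI and feature length. For every spectral density, we obtain an age-averaged law for long noiseless features (Lemma 1). For low-pass sources, as defined in Section II, we find the error up to a factor polynomial in the feature length, uniformly in the AoI and the noise level (Lemma 2).

- We find the critical rate of window features for every spectral density (Theorem 1). It is always at least $R(W)>\pi W$. For multiband sources it is given by the equilibrium measure of the spectrum, and it can be arbitrarily large for a fixed $W$.

- For low-pass sources, no selection of buffered samples has a critical rate below $R(W)$ (Theorem 2). Features computed at the sensor need only rate $W$. The ratio of the two rates tends to $\pi$ as the band narrows.

- For low-pass sources and window features, we find the optimal error exponent at every rate (Theorem 3). It is attained by periodic updates whose feature length is an explicit multiple of $\log\mathrm{SNR}$.

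- We determine the critical number of channels for many sources of finitely many types, and the error exponent when all types are low-pass (Theorem 4).

### A. Related Works

Scheduling for a given inference error function has been studied with selection from a buffer [2], variable feature length [1], [3], and computation constraints [4]. These works do not derive the required channel rate from the statistics of the source.

Landau's density theorem [5] identifies the measure of the spectrum as a necessary rate for stable reconstruction from all samples. Rosenblatt [6] and Slepian [7] found the exponential decay of the one-step prediction error of a band-limited sequence.

The closest earlier work is Landau's paper on extrapolation [8]. It shows that exact samples taken above the Nyquist rate give exponentially accurate extrapolation over a distance proportional to their number. With measurement error $\epsilon$, the distance is of order $\log(1/\epsilon)$. The linear horizon for a single band and the logarithmic noise scale are thus due to Landau. More recent results include sharp recovery rates near the sampled interval [9] and bounds for noisy extrapolation of entire functions [10]. To our knowledge, the critical rate for general spectra, its universal lower bound, the converse for arbitrary sample selections, and the rate–exponent tradeoff are new.

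Our proofs borrow several ideas.

- Lemma 1 rests on the universality theorem of Eichinger, Lukić, and Simanek [11]. It is a prediction analogue of ballistic transport for Jacobi matrices [12], [13].
- Theorem 1 uses Christoffel function asymptotics [14], Simon's trace comparison [15], and a harmonic measure argument in the style of Davis [16].
- Lemma 2 uses a constrained potential of the kind introduced by Rakhmanov [17], related to Slepian's asymptotics [7]. It also uses the standard method of approximating a subharmonic function by the log-modulus of an entire function [18].
- Theorem 2 combines a divisible sandpile [19] with two-point rearrangement [20].

The constant $\pi$ is related to the rule of $\pi$ points per wavelength in polynomial approximation [21].

## II. System Model and Scheduling Policy

### A. System Model

The target $Y_t$, $t\in\mathbb Z$, is a real or proper complex stationary Gaussian process with mean zero and variance one. It has a spectral density $w$:
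$$\mathbb E[Y_{t+k}\overline{Y_t}]=\int_{-\pi}^{\pi}e^{ik\omega}\,d\mu,\qquad d\mu=w\,dm,\qquad dm=\frac{d\omega}{2\pi}.$$
We identify frequencies with points of the unit circle. The spectrum is $E=\{w>0\}$, up to null sets. Its measure $W=m(E)$ is the Nyquist–Landau rate in samples per slot. The sensor output $V_t$ is $Y_t$ plus independent white Gaussian noise of variance $\sigma^2<1$, and $\mathrm{SNR}=\sigma^{-2}$.

**Definition 1.** A source is *multiband* if $E$ is a finite union of disjoint closed arcs and $w$ is positive and continuous in their interiors. It is *low-pass* if, in addition, $E=[-\theta,\theta]$ with $\theta=\pi W\in(0,\pi)$, and $w\ge w_0>0$ on $E$.

The Jakes source used in [1] is low-pass, with $w(\omega)=2/\sqrt{\theta^2-\omega^2}$.

### B. Inference Error

The minimum mean squared error in estimating $Y_t$ from the samples $V_\lambda$, $\lambda\in\Lambda$, is
$$e_\sigma(t,\Lambda)=\min_{(c_\lambda)}\Big\{\int\Big|e^{it\omega}-\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda\omega}\Big|^2d\mu+\sigma^2\sum_{\lambda\in\Lambda}|c_\lambda|^2\Big\}.\tag{1}$$
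Let $\Lambda_l=\{-l+1,\ldots,0\}$. A window of length $l$ with AoI $\delta\ge1$ gives the error $e_\sigma(\delta,l):=e_\sigma(\delta,\Lambda_l)$. This is at most one, and it decreases to $e_0(\delta,l)$ as $\sigma\downarrow0$.

For each fixed $l$,
$$\inf_{\delta\ge1}e_0(\delta,l)>0.\tag{2}$$
Indeed, distinct exponentials are linearly independent in $L^2(\mu)$, and $e_0(\delta,l)\to1$ as $\delta\to\infty$ by the Riemann–Lebesgue lemma.

### C. Feature Length Selection and Transmission Scheduling Policy

A policy chooses sending times $S_1<S_2<\cdots$, positions $b_i\ge0$, and lengths $l_i\ge1$. The feature $(V_{S_i-b_i},\ldots,V_{S_i-b_i-l_i+1})$ occupies $l_i$ channels in slot $S_i$ and arrives in the next slot. For $S_i<t\le S_{i+1}$, the inference error is $e_\sigma(t-S_i+b_i,l_i)$. Before the first delivery it is one.

Policies may be randomized and time-varying, but they are independent of the signal and the noise. The buffer size is unrestricted, so our lower bounds hold for every buffer size.

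Let $N_T$ be the number of channel uses in the first $T$ slots. Let $D_\sigma(\rho)$ be the infimum of the limsup time-averaged expected error over policies with $\limsup_T\mathbb E[N_T]/T\le\rho$.

**Definition 2.** The *critical rate* of the source is
$$R^*=\inf\{\rho>0:\ \lim_{\sigma\downarrow0}D_\sigma(\rho)=0\},\qquad\inf\emptyset=\infty.$$

The *periodic policy* $(l,\tau)$ sends the newest $l$ samples every $\tau$ slots. It has rate $l/\tau$ and needs a buffer of size $l$.

## III. Preliminaries: Dependence of the Inference Error on Feature Length and AoI

### A. General Spectra

Let $\varphi_0,\varphi_1,\ldots$ be the orthonormal polynomials of $\mu$. Define
$$K_l(\omega',\omega)=\sum_{j<l}\varphi_j(e^{i\omega'})\overline{\varphi_j(e^{i\omega})},\qquad c_l(\omega)=w(\omega)K_l(\omega,\omega),$$
$$h_l(\omega)=\frac12\Big(\frac{c_l(\omega)}{l}-1\Big).$$
Orthonormality gives $\int c_l\,dm=l$.

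**Lemma 1.** *For every spectral density and every $A>0$,*
$$\lim_{l\to\infty}\ \sup_I\ \frac1l\Big|\sum_{\delta\in I}\Big(e_0(\delta,l)-\mu\{\omega:\ l\,h_l(\omega)<\delta\}\Big)\Big|=0,$$
*where $I$ ranges over intervals of at most $Al$ positive integers.*

*Proof.* See Appendix A.

Lemma 1 assigns a lifetime $l\,h_l(\omega)$ to each frequency. Averaged over ages, the error equals the power of the frequencies whose lifetime has expired. That power is non-decreasing in the AoI. In this averaged sense, the lemma confirms for Gaussian sources the observation in [1] that long features make the error monotonic.

### B. Low-pass Spectra with Noise

Let $\beta_0=1+\cos\theta$. For $0<\beta\le\beta_0$ and $x\ge0$, define
$$G_\beta(x)=\int_x^\infty\operatorname{arccosh}\max\Big\{1,\ \Big|\cos\theta+\frac{\beta}{y^2-1}\Big|\Big\}\,dy.\tag{3}$$
This function is jointly continuous. The value $G_\beta(0)$ is strictly increasing in $\beta$ and tends to zero as $\beta\downarrow0$. Moreover,
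$$G_\beta(x)>0\iff x<x_\beta:=\sqrt{1+\frac{\beta}{1-\cos\theta}},\qquad x_{\beta_0}=\frac1{\sin(\theta/2)}.\tag{4}$$

**Lemma 2.** *For a low-pass source, let $l,\delta\ge1$ and $0\le\sigma<1$. Define $\beta$ by*
$$l\,G_\beta(0)=\min\{\log\mathrm{SNR},\ l\,G_{\beta_0}(0)\}.$$
*Then, with $C$ depending only on $\theta$ and $w_0$,*
$$\Big|\log e_\sigma(\delta,l)+l\,G_\beta\Big(1+\frac{2\delta-1}{l}\Big)\Big|\le C\log(2l).$$

*Proof.* See Appendices B and C.

## IV. Learning and Communications Co-design: Single Source Case

All of our converses use the following property.

**Definition 3.** Let $0<\varepsilon\le1$ and $h>0$. A source is *$(\varepsilon,h)$-limited* if every feature of length $l$, used for any $\tau$ consecutive slots after it is sent, incurs total error at least $\varepsilon(\tau-hl)$.

Summing over the features of any policy for such a source gives
$$\text{total error in the first }T\text{ slots}\ \ge\ \varepsilon(T-hN_T).\tag{5}$$
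Hence $D_\sigma(\rho)\ge\varepsilon(1-h\rho)$.

### A. The Critical Rate

Define
$$h^*=\sup\{h>0:\ \liminf_{l\to\infty}\mu\{h_l<h\}=0\},\qquad\sup\emptyset=0.$$
For a multiband source, let $\nu_E$ be the density, with respect to $m$, of the equilibrium measure of $E$. This is the probability measure on $E$ with least logarithmic energy.

**Theorem 1.** *For a source with a spectral density, and with window features, the following hold.*

*(a) The critical rate is $R^*=1/h^*$. At every larger rate, periodic policies drive the error to zero as $\sigma\downarrow0$.*

*(b) With $R(1)=\infty$,*
$$R^*\ \ge\ R(W)=\frac{2\sin(\pi W/2)}{1-\sin(\pi W/2)}\ >\ \pi W.$$

*(c) For a multiband source,*
$$R^*=\frac{2}{\inf_E\nu_E-1}.$$
*This equals $R(W)$ when $E$ is one arc. For each $W\in(0,1)$, it is unbounded over multiband sources with $m(E)=W$.*

*Proof.* See Appendix D.

For a narrow band, the factor $\pi$ has two causes. A window determines the signal equally far into the past and the future, and only the future is useful. This costs a factor of 2. The lifetimes also follow the equilibrium density, whose value at the centre of the band is only $2/\pi$ of its average. This costs a further factor of $\pi/2$.

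By part (c), the critical rate of a multiband source does not depend on how power is distributed within the bands. Unlike the Landau rate, it does depend on where the bands lie.

### B. Arbitrary Selection from the Buffer

A scheduler might try to save channels by sending scattered samples in place of a window. We give the receiver the time stamps for free.

**Theorem 2.** *For a low-pass source, the following hold.*

*(a) For every $h>1/R(W)$, there is $\varepsilon>0$ such that*
$$e_0(t,\Lambda)\ge\varepsilon$$
*for every nonempty finite $\Lambda\subset\{0,-1,\ldots\}$ and every integer $t\ge h|\Lambda|$. Consequently, the critical rate remains $R(W)$ when a feature may be any set of buffered samples.*

*(b) If a feature of length $l$ may consist of any $l$ linear combinations of buffered samples, the critical rate is $W$.*

*Proof.* See Appendix E.

Part (b) follows from classical results and is included as a benchmark. Together, the two parts show that linear computation at the sensor lowers the critical rate by exactly the factor $R(W)/W$.

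### C. Optimal Error Exponent and Feature Length

**Theorem 3.** *For a low-pass source with window features, and every $\rho>0$,*
$$\lim_{\sigma\downarrow0}\frac{-\log D_\sigma(\rho)}{\log\mathrm{SNR}}=d(\rho):=\max_{0<\beta\le\beta_0}\frac{G_\beta(1+2/\rho)}{G_\beta(0)}.\tag{6}$$
*The exponent is positive exactly when $\rho>R(W)$. In that case it is attained by the periodic policy*
$$l=\Big\lfloor\frac{\log\mathrm{SNR}}{G_{\beta^*}(0)}\Big\rfloor,\qquad\tau=\Big\lceil\frac l\rho\Big\rceil,\tag{7}$$
*where $\beta^*$ is a maximizer in (6).*

*Proof.* See Appendix F.

At the level of the exponent, the co-design problem thus reduces to a maximization over one real variable. Time-varying lengths and older buffer positions do not improve the exponent.

## V. Learning and Communications Co-design: Multiple Source Case

Consider $J$ source types, with $r$ sources of each type and a common noise variance. Each predictor uses the latest window from its own source. As in [1], the lengths sent in each slot must sum to at most $N$. Let $N=\lfloor\gamma r\rfloor$ with $\gamma>0$, and let $D^{(r)}_\sigma$ be the optimal time-averaged error per source. Write $R_j^*$ for the critical rate of type $j$.

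**Theorem 4.** *Suppose that each type has a spectral density.*

*(a) If $\gamma>\sum_jR_j^*$, then $\lim_{\sigma\downarrow0}\limsup_{r\to\infty}D^{(r)}_\sigma=0$. If $\gamma<\sum_jR_j^*$, then $\inf_{\sigma,r}D^{(r)}_\sigma>0$.*

*(b) If every type is low-pass, with exponent $d_j$ and $d_j(0):=0$, then*
$$\lim_{\sigma\downarrow0}\frac{-\log\limsup_{r\to\infty}D^{(r)}_\sigma}{\log\mathrm{SNR}}=\max_{\rho_j\ge0,\ \sum_j\rho_j=\gamma}\ \min_jd_j(\rho_j).$$

*Proof.* See Appendix G.

Both limits are approached by periodic policies with staggered starting times.

## VI. Evaluation for Channel Prediction

The experiments in [1] use Jakes sources with a 2 GHz carrier and 1 ms slots. Theorem 1 gives the following rates, in channels per source.

| Speed | Nyquist rate $W$ | Critical rate $R^*$ | Ratio |
|---|---|---|---|
| 15 m/s | 1/5 | 0.894 | 4.47 |
| 20 m/s | 4/15 | 1.371 | 5.14 |
| 25 m/s | 1/3 | 2 | 6 |

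Take $N=100$ channels and equally many sources of the three types. The converse in Theorem 4 forces an error floor beyond about 70 sources, whereas a count based on the Nyquist rate would allow 375. The fastest source needs two channel uses per slot, although it produces only one sample per slot.

## VII. Conclusion

A receiver that infers a Gaussian source with a spectral density from its latest window needs more than $\pi$ times the Nyquist rate under signal-agnostic scheduling. We found the exact rate for every such source. For low-pass sources, we showed that no selection of samples lowers it, and we found the optimal exponent of window features above it. The critical rate of arbitrary selections for multiband sources remains open, as does the best exponent of arbitrary selections for low-pass sources.

## References

[1] M. K. C. Shisher, B. Ji, I-H. Hou, and Y. Sun, "Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling," arXiv:2308.10094.

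[2] M. K. C. Shisher, Y. Sun, and I-H. Hou, "Timely communications for remote inference," arXiv:2404.16281.

[3] C. Ari et al., "Goal-oriented status updating for real-time remote inference over networks with two-way delay," arXiv:2410.08706.

[4] M. K. C. Shisher, A. Piaseczny, Y. Sun, and C. G. Brinton, "Computation and communication co-scheduling for multi-task remote inference," arXiv:2501.04231.

[5] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, 1967.

[6] M. Rosenblatt, "Some purely deterministic processes," *J. Math. Mech.*, 1957.

[7] D. Slepian, "Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case," *Bell Syst. Tech. J.*, 1978.

[8] H. J. Landau, "Extrapolating a band-limited function from its samples taken in a finite interval," *IEEE Trans. Inf. Theory*, 1986.

[9] W. Huang and H. Zhang, "Sharp rates for optimal recovery of bandlimited functions from localized oversampling," arXiv:2611.11461.

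[10] D. Batenkov, L. Demanet, and H. N. Mhaskar, "Stable soft extrapolation of entire functions," *Inverse Problems*, 2019.

[11] B. Eichinger, M. Lukić, and B. Simanek, "An approach to universality using Weyl m-functions," arXiv:2108.01629.

[12] D. Damanik, M. Lukic, and W. Yessen, "Quantum dynamics of periodic and limit-periodic Jacobi and block Jacobi matrices with applications to some quantum many body problems," *Commun. Math. Phys.*, 2015.

[13] "Pointwise ballistic transport for one-dimensional Jacobi operators," arXiv:2612.48159.

[14] T. Danka and V. Totik, "Christoffel functions with power type weights," arXiv:1504.03968.

[15] B. Simon, "Weak convergence of CD kernels and applications," *Duke Math. J.*, 2009.

[16] B. Davis, "On the weak type (1,1) inequality for conjugate functions," *Proc. Amer. Math. Soc.*, 1974.

[17] E. A. Rakhmanov, "Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable," *Sb. Math.*, 1996.

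[18] Yu. Lyubarskii and E. Malinnikova, "On approximation of subharmonic functions," *J. Anal. Math.*, 2001.

[19] L. Levine and Y. Peres, "Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile," *Potential Anal.*, 2009.

[20] A. Baernstein II and B. A. Taylor, "Spherical rearrangements, subharmonic functions, and ∗-functions in n-space," *Duke Math. J.*, 1976.

[21] D. Gottlieb and S. A. Orszag, *Numerical Analysis of Spectral Methods*. SIAM, 1977.

[22] B. Simon, *Orthogonal Polynomials on the Unit Circle*. AMS, 2005.

[23] E. E. Tyrtyshnikov and N. L. Zamarashkin, "Spectra of multilevel Toeplitz matrices: Advanced theory via simple matrix relationships," *Linear Algebra Appl.*, 1998.

## Appendix A: Proof of Lemma 1

Write $\operatorname{sinc}x=(\sin x)/x$. By [11, Theorem 1.11], for $\mu$-almost every $\omega$,
$$e^{-ilx/(2c_l(\omega))}\,\frac{K_l(\omega+x/c_l(\omega),\omega)}{K_l(\omega,\omega)}\longrightarrow\operatorname{sinc}\frac x2\tag{8}$$
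uniformly for $x$ in compact sets. That theorem requires the Poisson integral of $\mu$ to have a finite positive nontangential limit at $\omega$, which holds $\mu$-almost everywhere by Fatou's theorem.

Let $\Pi_l$ be the projection in $L^2(\mu)$ onto polynomials in $z=e^{i\omega}$ of degree less than $l$. For $t\in\mathbb Z$, set
$$q_l(t)=\langle\Pi_lz^t,z^t\rangle,\qquad\tilde q_l(t)=\mu\{\omega:\ |t+1-l/2|\le c_l(\omega)/2\}.$$
Both lie in $[0,1]$. At $t=l-1+\delta$, they equal $1-e_0(\delta,l)$ and $1-\mu\{lh_l<\delta\}$, respectively.

**Step 1: Smooth averages.** Let $g$ be a function whose Fourier transform $\hat g(\xi)=\int g(y)e^{-i\xi y}dy$ is smooth and supported in $[-a,a]$. We show that
$$\frac1l\sum_{t\in\mathbb Z}g\Big(\frac{t-t_0}{l}\Big)\big(q_l(t)-\tilde q_l(t)\big)\to0\quad\text{uniformly in }t_0\in\mathbb R.\tag{9}$$

Fix $\eta>0$. Since $m\{c_l>Hl\}\le1/H$, we can choose $H$ with $\mu\{c_l>Hl\}\le\eta$ for all $l$. By Egorov's theorem, there is $X\subset E$ with $\mu(X)\ge1-\eta$ on which (8) holds uniformly for $|x|\le aH$. Let $X_l=X\cap\{c_l\le Hl\}$. Then
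$$q_l'(t):=\langle\Pi_l(z^t1_{X_l}),z^t\rangle$$
differs from $q_l(t)$ by at most $\sqrt{2\eta}$.

For large $l$ and $|x|\le\pi$, Poisson summation gives
$$\sum_tg\Big(\frac{t-t_0}l\Big)e^{-itx}=l\,\hat g(lx)e^{-it_0x}.$$
Since $\Pi_l$ has kernel $K_l$, the sum $l^{-1}\sum_tg((t-t_0)/l)\,q_l'(t)$ equals
$$\int_{X_l}\int\hat g(\xi)e^{-it_0\xi/l}\,w(\omega+\xi/l)\Big[\frac{w(\omega)K_l(\omega+\xi/l,\omega)}{l}\Big]\frac{d\xi}{2\pi}\,dm(\omega).\tag{10}$$
Apply (8) with $x=\xi c_l(\omega)/l$. Uniformly for $\omega\in X_l$ and $|\xi|\le a$, the bracket is
$$\int_{|y-1/2|\le c_l(\omega)/(2l)}e^{i\xi y}\,dy+o(1).$$
In particular, it is bounded by $H+o(1)$. Translation is continuous in $L^1$, so we may replace $w(\omega+\xi/l)$ by $w(\omega)$ at a cost of $o(1)$. Fourier inversion turns (10) into
$$\int_{X_l}\int_{|y-1/2|\le c_l(\omega)/(2l)}g(y-t_0/l)\,dy\,d\mu(\omega)+o(1).$$
The inner integral is within $O(1/l)$ of
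$$\frac1l\sum_tg\Big(\frac{t-t_0}l\Big)1\{|t+1-l/2|\le c_l(\omega)/2\}.$$
All of these errors are uniform in $t_0$. Restoring the complement of $X_l$ costs $O(\eta)$, with a constant depending only on $g$. Letting $\eta\downarrow0$ proves (9).

**Step 2: Intervals.** Such functions $g$ are dense in $L^1(\mathbb R)$. The Riemann sums of $|g-1_{[0,\alpha)}|$ converge to its integral uniformly in the offset, because it has bounded variation. Thus (9) also holds for $g=1_{[0,\alpha)}$. A finite grid of values of $\alpha\in[0,A]$ gives uniformity in the length of the interval. ∎

## Appendix B: Tools for Low-pass Sources

### 1) A dual bound

Let $F\in L^2(\mathbb R)$ be entire of exponential type at most $\theta$. By the Paley–Wiener theorem, $F(x)=\int_{-\theta}^\theta\hat F(\omega)e^{i\omega x}dm$, with $\int|\hat F|^2dm=\|F\|_2^2$. For any coefficients $c_\lambda$,
$$F(t)=\int\hat F(\omega)\Big(e^{it\omega}-\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda\omega}\Big)dm+\sum_{\lambda\in\Lambda}c_\lambda F(\lambda).$$
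The Cauchy–Schwarz inequality and (1) give
$$e_\sigma(t,\Lambda)\ge\frac{|F(t)|^2}{w_0^{-1}\|F\|_2^2+\sigma^{-2}\sum_{\lambda\in\Lambda}|F(\lambda)|^2}.\tag{11}$$
If $F$ vanishes on $\Lambda$, the last term is omitted, and the bound also holds for $\sigma=0$.

### 2) Entire functions from potentials

Let $P_y(x)=y/(\pi(x^2+y^2))$. We call $U$ a *potential with density* $f:\mathbb R\to[0,1]$ if $U$ is continuous on $\mathbb C$, symmetric about $\mathbb R$, harmonic off $\mathbb R$, and satisfies
$$\partial_yU(x+iy)=\pi(P_y*f)(x),\qquad y>0.$$
The *cell* of an integer $k$ is $(k-\frac12,k+\frac12)$.

**Lemma 3.** *Let $U$ be a potential with density $f$. There is a set $Z\subset\mathbb Z$ with the following properties.*

*(a) An integer belongs to $Z$ if $f=1$ almost everywhere on its cell. It does not belong to $Z$ if $f=0$ almost everywhere there. Every bounded interval $I$ contains $\int_If+O(1)$ points of $Z$.*

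*(b) For each $t\in\mathbb R$, there is an entire function $S$, with simple zeros exactly on $Z$, such that*
$$(2+|z-t|)^{-C_0}\le\frac{|S(z)|\,e^{-U(z)}}{\min\{1,\operatorname{dist}(z,Z)\}}\le(2+|z-t|)^{C_0},\qquad z\notin Z.\tag{12}$$
*The constant $C_0$ and the constant in (a) are absolute.*

*Proof.* Let $M(x)=\int_0^xf$, and put $k\in Z$ when $\lfloor M(k+\frac12)\rfloor>\lfloor M(k-\frac12)\rfloor$. Define $\tilde M(x)=\lfloor M(k+\frac12)\rfloor$ for $k\le x<k+1$. This function has unit jumps exactly on $Z$, and $|\tilde M-M|\le2$. Part (a) follows.

For nonreal $z$, define
$$V(z)=U(z)+\int(\tilde M-M)(v)\operatorname{Re}\Big(\frac1{z-v}-\frac1{t+i-v}\Big)dv.$$
The distributional Laplacian of $U$ is $2\pi\,dM$. Integration by parts shows that the Laplacian of the integral is $2\pi\,d(\tilde M-M)$. Hence $\Delta V=2\pi\sum_{\lambda\in Z}\delta_\lambda$. By Weyl's lemma and Weierstrass's theorem, $V=\log|S|$ for an entire $S$ with simple zeros exactly on $Z$.

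If $|\operatorname{Im}z|\ge1$, then
$$|V(z)-U(z)|\le2\int\frac{|z-t-i|}{|z-v|\,|t+i-v|}\,dv=O\big(\log(2+|z-t|)\big).$$
For $y>0$, another integration by parts gives $\partial_yV(x+iy)=\sum_{\lambda\in Z}y/((x-\lambda)^2+y^2)$. Thus, for $0<y<1$,
$$V(x+i)-V(x+iy)=\frac12\sum_{\lambda\in Z}\log\frac{(x-\lambda)^2+1}{(x-\lambda)^2+y^2}.$$
The nearest zero contributes $-\log\min\{1,\operatorname{dist}(x+iy,Z)\}+O(1)$. The others contribute $O(1)$ in total, because they are distinct integers. Since $|\partial_yU|\le\pi$, symmetry and continuity give (12). ∎

From now on, fix an integer $q\ge C_0+1$.

### 3) An explicit potential

Let $\operatorname{Im}z>0$ and $0<\beta\le\beta_0$. The number $\cos\theta+\beta/(z^2-1)$ is either nonreal or lies in $(\cos\theta-\beta,\cos\theta)\subset(-1,1)$. Hence the principal branch
$$p(z)=\arccos\Big(\cos\theta+\frac{\beta}{z^2-1}\Big)$$
is analytic, with $0<\operatorname{Re}p<\pi$. It extends continuously to $\mathbb R$, apart from logarithmic singularities at $\pm1$. At infinity, $p(z)=\theta+O(|z|^{-2})$.

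Set $u(z)=\operatorname{Im}\int_{x_\beta}^zp$, and extend $u$ by symmetry. In the upper half-plane, $\partial_yu=\operatorname{Re}p$ and $\partial_xu=\operatorname{Im}p$. The boundary value of $\operatorname{Im}p$ is odd, and on $(0,\infty)$ it is the integrand in (3). The bounded harmonic function $\operatorname{Re}p$ is the Poisson integral of its boundary values.

It follows that, for $n>0$ and $z_0\in\mathbb R$,
$$U(z)=n\,u\big((z-z_0)/n\big)\tag{13}$$
is a potential with density $f(x)=\pi^{-1}\operatorname{Re}p((x-z_0)/n+i0)$. Write $\tilde x=|x-z_0|/n$ and $a_\beta=\sqrt{1-\beta/\beta_0}$. The formula for $p$ gives four properties.

- **(P1)** $U(z)-\theta|\operatorname{Im}z|$ is bounded, and $U(x)=-nG_\beta(\tilde x)$ on $\mathbb R$.
- **(P2)** $U=-nG_\beta(0)$ where $\tilde x\le a_\beta$, and $f=1$ where $a_\beta\le\tilde x<1$.
- **(P3)** $f=0$ where $1<\tilde x\le x_\beta$, and $U=0$ where $\tilde x\ge x_\beta$.
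- **(P4)** $f\ge W/2$ where $\tilde x$ exceeds a constant depending only on $\theta$.

## Appendix C: Proof of Lemma 2

Write $a\lesssim b$ for $a\le(2l)^Cb$, with $C$ depending only on $\theta$ and $w_0$. Use (13) with $n=l/2$ and $z_0=-(l-1)/2$, so that the cells of $\Lambda_l$ fill $\{\tilde x<1\}$ up to their endpoints. Put $t=\delta$, and take $Z$ and $S$ from Lemma 3. By (P1), we must prove
$$e^{2U(t)}\lesssim e_\sigma(\delta,l)\lesssim e^{2U(t)}.$$

The integrand in (3) is at most $\log(2+4/|y-1|)$. Hence $U$ varies by $O(\log(2l))$ over each cell. Together with (P2), (P3), and Lemma 3(a), this gives
$$e^{2U(\lambda)}\lesssim e^{-lG_\beta(0)}\quad(\lambda\in\Lambda_l\setminus Z),\qquad e^{-U(\lambda)}\lesssim1\quad(\lambda\in Z\setminus\Lambda_l).\tag{14}$$

**Lower bound.** Let $\lambda_1,\ldots,\lambda_q$ be the first $q$ points of $Z$ in $[t,\infty)$. By (P4), they lie within $O(l)$ of $t$. The function
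$$F(z)=\frac{S(z)}{\prod_j(z-\lambda_j)}$$
is entire of type at most $\theta$. If $t\in Z$, the zero at $t$ has been removed. Thus (12) gives
$$e^{U(t)}\lesssim|F(t)|,\qquad|F(x)|\lesssim\frac{e^{U(x)}}{2+|x-t|}\quad(x\in\mathbb R).$$
Since $U\le0$ on $\mathbb R$, we have $\|F\|_2\lesssim1$.

If $\beta=\beta_0$, then $a_\beta=0$ and $F$ vanishes on $\Lambda_l$. Otherwise $\sigma^{-2}=e^{lG_\beta(0)}$, and (14) gives $\sigma^{-2}\sum_{\lambda\in\Lambda_l}|F(\lambda)|^2\lesssim1$. In both cases, (11) proves the lower bound.

**Upper bound.** If $t\in Z$, the bound follows from (14) and $e_\sigma\le1$. Suppose that $t\notin Z$.

Let $y_1,\ldots,y_q$ be the first $q$ points of $\mathbb Z+\frac12$ beyond $\max\{t,z_0+nx_{\beta_0}\}$. They lie within $O(l)$ of $t$, and $U(y_j)=0$. Put $\tilde S(z)=S(z)\prod_j(z-y_j)$, and let $\tilde Z$ be its zero set.

For $|\omega|\le\theta$, integrate $e^{i\omega z}/((z-t)\tilde S(z))$ over squares centred at zero, with half-side $k+\frac14$. By (12) and (P1), the integrand is $O(k^{-2})$. Letting $k\to\infty$, the residue theorem gives
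$$e^{it\omega}=\sum_{\lambda\in\tilde Z}c_\lambda e^{i\lambda\omega},\qquad c_\lambda=\frac{\tilde S(t)}{(t-\lambda)\tilde S'(\lambda)}.$$
By (12),
$$|c_\lambda|\lesssim\frac{e^{U(t)-U(\lambda)}}{(2+|\lambda-t|)^2}.$$

Use the coefficients with $\lambda\in\Lambda_l$ in (1). By (14), the absolute values of the omitted coefficients sum to $\lesssim e^{U(t)}$. Since $U\ge-nG_\beta(0)$ on $\mathbb R$, the squared moduli of the retained coefficients sum to $\lesssim e^{2U(t)+lG_\beta(0)}$. Finally, $\sigma^2e^{lG_\beta(0)}\le1$. ∎

## Appendix D: Proof of Theorem 1

**Part (a).** Let $0<h<h^*$, and choose lengths $l\to\infty$ with $\mu\{h_l<h\}\to0$. The periodic policies $(l,\lfloor hl\rfloor)$ have rates tending to $1/h$. By Lemma 1, their noiseless average errors tend to zero. For each fixed policy, the error converges to its noiseless value as $\sigma\downarrow0$. Hence $R^*\le1/h^*$.

Now let $h>h'>h^*$. There is $\eta>0$ with $\mu\{h_l<h'\}\ge\eta$ for all large $l$. Every block of $\lfloor hl\rfloor$ consecutive ages contains at least $(h-h')l-1$ ages above $h'l$. By Lemma 1, its total error is at least $\eta(h-h')l/2$ once $l$ is large.

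An interval of $\tau$ ages contains at least $\tau/(hl)-1$ disjoint such blocks. Using (2) for the remaining lengths, we find that the source is $(\varepsilon,h)$-limited, with $\varepsilon$ independent of $\sigma$. Then (5) gives $R^*\ge1/h$, and we let $h\downarrow h^*$.

**Part (b).** If $h^*=0$, then $R^*=\infty$. Otherwise fix $0<h<h^*$, and put $H=1+2h$.

Choose a subsequence along which $\mu\{c_l<Hl\}\to0$ and $c_l\,dm/l$ converges weakly to a probability measure $\nu$. Since $w>0$ on $E$, we also have $m(E\cap\{c_l<Hl\})\to0$. Therefore
$$\nu\ge H1_Em.\tag{15}$$

*Step 1: Zeros of the orthogonal polynomials.* The zeros $z_1,\ldots,z_l$ of $\varphi_l$ lie in the open unit disc. They are the eigenvalues of $\Pi_lz\Pi_l$ on the range of $\Pi_l$ [22].

The operators $(\Pi_lz\Pi_l)^k$ and $\Pi_lz^k\Pi_l$ agree on polynomials of degree less than $l-k$. Their difference has rank at most $k$ and norm at most 2. The second operator has trace $\int e^{ik\omega}c_l\,dm$. Hence, as in [15], for each $k\ge1$,
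$$a_{l,k}:=\frac1l\sum_jz_j^k\longrightarrow a_k:=\int e^{ik\omega}d\nu.$$

*Step 2: A limiting analytic function.* Let $\kappa_l>0$ be the leading coefficient of $\varphi_l$, and let $\varphi_l^*(z)=\kappa_l\prod_j(1-\bar z_jz)$. Define
$$\Gamma_l(z)=\frac1l\log\varphi_l^*(z)=\frac{\log\kappa_l}{l}-\sum_{k\ge1}\frac{\overline{a_{l,k}}}{k}z^k.$$
Since $|a_{l,k}|\le1$, the sums converge in the Hardy space $H^2$ as $l\to\infty$.

The Christoffel–Darboux formula [22] gives, for $|z|<1$,
$$|\varphi_l^*(z)|^2=|\varphi_l(z)|^2+(1-|z|^2)\sum_{j<l}|\varphi_j(z)|^2\ge1-|z|^2.\tag{16}$$
On the circle, $\int|\varphi_l^*|^2d\mu=1$. By Markov's inequality,
$$m(E\cap\{\operatorname{Re}\Gamma_l>\eta\})\to0\quad\text{for every }\eta>0.\tag{17}$$
The numbers $l^{-1}\log\kappa_l$ are nonnegative by (16). They are bounded above by (17), since $m(E)>0$ and the sums are bounded in $L^2(m)$.

Along a further subsequence, $\Gamma_l\to\Gamma$ in the Hardy space. By (16) and (17), $\operatorname{Re}\Gamma\ge0$ in the disc, and $\operatorname{Re}\Gamma=0$ almost everywhere on $E$.

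*Step 3: Boundary values.* Define
$$\Phi(z)=1-2z\Gamma'(z)=\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\,d\nu(\omega).$$
Then $\operatorname{Re}\Phi>0$ and $\Phi(0)=1$. At almost every $\zeta\in E$, both $\Gamma$ and $\Phi$ have finite nontangential limits, with $\operatorname{Re}\Gamma(\zeta)=0$. By (15), also $\operatorname{Re}\Phi(\zeta)\ge H$.

At such a point, for every $\alpha$ with $\operatorname{Re}\alpha>0$,
$$0\le\operatorname{Re}\Gamma\big(\zeta(1-\eta\alpha)\big)=\frac\eta2\operatorname{Re}\big(\alpha(\Phi(\zeta)-1)\big)+o(\eta),\qquad\eta\downarrow0.$$
This can hold for all such $\alpha$ only if $\Phi(\zeta)$ is real. Thus $\Phi\in[H,\infty)$ almost everywhere on $E$.

*Step 4: Harmonic measure.* On the right half-plane, let $v(\zeta)=\frac2\pi\operatorname{Re}\arcsin(\zeta/H)$, extended by the value one on $[H,\infty)$. This function is continuous, lies in $[0,1]$, and is harmonic off that ray. It is therefore superharmonic, and so is $v\circ\Phi$. The mean value inequality and Fatou's lemma give
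$$\frac2\pi\arcsin\frac1H=v(\Phi(0))\ge m(E)=W.$$
Hence $1+2h\le1/\sin(\pi W/2)$. Letting $h\uparrow h^*$ gives $R^*\ge R(W)$.

Finally, $\sin x\ge x-x^3/6>x/(1+x)$ on $(0,\pi/2]$. Taking $x=\pi W/2$ gives $R(W)>\pi W$.

**Part (c).** Theorem 1.1 of [14], with exponent $\alpha=0$, gives
$$c_l(\omega)/l\to\nu_E(\omega)$$
at every interior point of $E$. It requires a positive continuous density near $\omega$ and Stahl–Totik regularity of $\mu$. The latter holds because $w>0$ almost everywhere on the arcs [14, Section 1].

The density $\nu_E$ is continuous in the interior of $E$. It is at least one there, because the equilibrium measure is the balayage of $m$ onto $E$. Hence $h^*=(\inf_E\nu_E-1)/2$, and part (a) gives the formula.

For the arc $[-\theta,\theta]$, the equilibrium density is
$$\nu_E(\omega)=\frac{\cos(\omega/2)}{\sqrt{\sin^2(\theta/2)-\sin^2(\omega/2)}}.$$
Its minimum is $1/\sin(\theta/2)$, which gives $R^*=R(W)$. Any other arc is a rotation of this one.

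For unboundedness, fix an arc $I$ of measure $W/2$. Choose finite unions of arcs $E_k$, of measure $W$, that contain $I$ and $k$ equal, equally spaced arcs of total measure $W/2$. Those $k$ arcs form the preimage of one arc under $z^k$. Their union therefore has logarithmic capacity $\sin(\pi W/4)^{1/k}$, which tends to one.

Thus the equilibrium measures $\nu_k$ of $E_k$ have energies $\sum_{j\ge1}|\hat\nu_k(j)|^2/j\to0$, so they converge weakly to $m$. It follows that $\inf\nu_{E_k}\le\nu_k(I)/m(I)\to1$, and the critical rates tend to infinity. ∎

## Appendix E: Proof of Theorem 2

**Part (a).** Choose $0<W''<W'<W$ with $1/R(W'')<h$. Put
$$P=P_1,\qquad Q(x)=\int_0^1P_y(x)\,dy=\frac1{2\pi}\log(1+x^{-2}).$$
Both are probability densities, and $Q(x)\le P(x)$ for $|x|\ge1$.

Let $l=|\Lambda|$, and let $\Omega$ be the union of the cells of $\Lambda$. Starting from zero, iterate the map
$$\phi\longmapsto(P*\phi+1_\Omega-W')_+.\tag{18}$$
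The iterates increase to a limit $\phi_\Lambda$. We first bound this limit for a window, then compare every selection with the window, and finally build a test function for (11).

*Step 1: The window.* Let $\Lambda=\Lambda_l$. Choose $a$ with $\int_{-a}^aQ\ge W''/W'$. Take the potential (13) for the bandwidth $\theta''=\pi W''$, with
$$\beta=1+\cos\theta'',\qquad n=l/2+a,\qquad z_0=-(l-1)/2.$$
Its density $f$ equals one within distance $a$ of $\Omega$.

The function $\psi=-U/\pi$ on $\mathbb R$ is continuous, nonnegative, and compactly supported. By (P1), its bounded harmonic extension is $W''y-U(x+iy)/\pi$. Integrating the $y$-derivative of this extension from 0 to 1 gives
$$\psi-P*\psi=Q*f-W''\ge\frac{W''}{W'}(1_\Omega-W').$$
By induction in (18), $\phi_{\Lambda_l}\le(W'/W'')\psi$. Hence $\phi_{\Lambda_l}$ is bounded and integrable. By (P3),
$$\phi_{\Lambda_l}(x)=0\quad\text{for }x\ge\frac{l}{R(W'')}+\frac12+\frac{a}{\sin(\theta''/2)}.\tag{19}$$

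*Step 2: Rearrangement.* Suppose $\Lambda\ne\Lambda_l$. Let $\lambda_-=\min\Lambda$, and let $\lambda_+$ be the largest nonpositive integer outside $\Lambda$. Then $\lambda_-<\lambda_+$. Put $c=(\lambda_-+\lambda_+)/2<0$, and write $x'=2c-x$.

Form $\Lambda^\sharp$ by moving each $\lambda\in\Lambda$ with $\lambda<c$ and $\lambda'\notin\Lambda$ to $\lambda'$. The new set consists of $l$ nonpositive integers and has a strictly larger sum. Repeating this operation therefore reaches $\Lambda_l$ in finitely many steps.

Write $\phi\prec\psi$ if, for every $x\ge c$,
$$\max\{\phi(x),\phi(x')\}\le\psi(x),\qquad\phi(x)+\phi(x')\le\psi(x)+\psi(x').$$
If $\Omega^\sharp$ is the union of the cells of $\Lambda^\sharp$, then $1_\Omega-W'\prec1_{\Omega^\sharp}-W'$.

The relation is preserved by addition. It is preserved by positive parts because $a_++b_+=\max\{0,a,b,a+b\}$. To see that convolution with $P$ preserves it, write, for $x\ge c$,
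$$(P*\phi)(x)=\int_c^\infty\Big[P(x-v')\big(\phi(v)+\phi(v')\big)+\big(P(x-v)-P(x-v')\big)\phi(v)\Big]dv.$$
The value $(P*\phi)(x')$ is the same integral with $\phi(v')$ in the last term. Both kernel coefficients are nonnegative, so the defining inequalities carry over.

By induction in (18), $\phi_\Lambda\prec\phi_{\Lambda^\sharp}$. Thus a rearrangement cannot decrease the supremum, the integral, or any value on $[0,\infty)$. It follows that $\phi_\Lambda$ is bounded and integrable, and that it too satisfies (19).

*Step 3: A test function.* Write $\phi=\phi_\Lambda$. By monotone convergence, it is a fixed point of (18). Put
$$f=W'+\phi-P*\phi.$$
Where $\phi>0$, we have $f=1_\Omega$. A point where $\phi=0$ lies outside $\Omega$ and satisfies $0\le P*\phi\le W'$. Hence $0\le f\le1$ everywhere, and $f=1$ on $\Omega$.

Since $\partial_y(P_y*Q)=P_{y+1}-P_y$, the function
$$U(x+iy)=\pi\big(W'|y|-(P_{|y|}*Q*\phi)(x)\big)$$
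is a potential with density $f$. On $\mathbb R$ it equals $-\pi Q*\phi$. In particular, $U(z)\le\pi W'|\operatorname{Im}z|$.

For all sufficiently large $l$ and all $t\ge hl$, (19) shows that $\phi=0$ on $[t-1,\infty)$. Therefore
$$(Q*\phi)(t)\le(P*\phi)(t)\le W',\qquad\text{so}\qquad U(t)\ge-\pi.$$
Take $Z$ and $S$ from Lemma 3. Then $\Lambda\subset Z$. Define
$$F(z)=S(z)\operatorname{sinc}^q\Big(\frac{\pi(W-W')(z-t)}q\Big),$$
and divide it by $z-t$ if $t\in Z$.

This function has type at most $\theta$ and vanishes on $\Lambda$. By (12), $|F(t)|$ is bounded below and $\|F\|_2$ is bounded above, by positive constants depending only on $W-W'$. Now (11) proves the claim for large $l$.

For each of the remaining lengths, use
$$F(z)=\operatorname{sinc}^{l+1}\Big(\frac{\theta(z-t)}{l+1}\Big)\prod_{\lambda\in\Lambda}\frac{z-\lambda}{t-\lambda}.$$
Here $F(t)=1$, and each factor of the product has modulus at most $1+|z-t|$. Thus $\|F\|_2$ is bounded independently of $\Lambda$ and $t$, and (11) applies again.

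Each feature therefore has at most $hl$ slots with error below $\varepsilon$. The source is $(\varepsilon,h)$-limited, and (5) gives the converse. Windows achieve $R(W)$ by Theorem 1(c).

**Part (b).** By Szegő's distribution theorem for integrable densities [23], the empirical eigenvalue distribution of the covariance matrix of $(Y_1,\ldots,Y_\tau)$ converges to the law of $w$ under $m$. For each $0<\eta<w_0$, the matrix thus has $(W+o(1))\tau$ eigenvalues above $\eta$.

If $W<\rho<1$, the leading $\lfloor\rho\tau\rfloor$ principal components leave a total error of $o(\tau)$. Since $\int\log w\,dm=-\infty$, the Kolmogorov–Szegő theorem [22] places every $Y_t$ in the closed linear span of $\{Y_s:s\le0\}$. As $\sigma\downarrow0$, the sensor can therefore approximate these components arbitrarily well by finite combinations of past samples. Sending them every $\tau$ slots achieves rate $\rho$.

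Conversely, let $h>1/W$ and $\tau>hl$. Given $l$ linear observations, the total error over $\tau$ consecutive slots is at least the sum of all but the $l$ largest eigenvalues. Since $l<\tau/h$, this sum is at least $\varepsilon\tau$ for some $\varepsilon>0$. For large $\tau$ this follows from the distribution theorem, and for bounded $\tau$ from positive definiteness. Now apply (5). ∎

## Appendix F: Proof of Theorem 3

Write $L=\log\mathrm{SNR}$. By (4), when $\rho$ ranges over a bounded set, the numerator in (6) vanishes for all sufficiently small $\beta$. Hence the maximum exists, and $d$ is continuous and non-decreasing. Also by (4), $d(\rho)>0$ exactly when $1+2/\rho<1/\sin(\theta/2)$, that is, when $\rho>R(W)$.

**Achievability.** If $d(\rho)=0$, use $D_\sigma(\rho)\le1$. Otherwise use the policy (7), whose rate is at most $\rho$.

Raising the noise variance to $e^{-lG_{\beta^*}(0)}\ge\sigma^2$ can only increase the error. For every $\delta\le\tau$, Lemma 2 then gives
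$$e_\sigma(\delta,l)\le(2l)^C\exp\big(-l\,G_{\beta^*}(1+2/\rho+1/l)\big)=e^{-(d(\rho)+o(1))L}.$$

**Converse.** We prove the following claim for every $\rho_1>0$:
$$\text{if }d'>d(\rho_1),\text{ the source is }(e^{-d'L},1/\rho_1)\text{-limited for all large }L.\tag{20}$$
It suffices to show that $e_\sigma(\delta,l)\ge e^{-d'L}$ whenever $\delta>l/\rho_1$. Choose $\rho_2>\rho_1$ with $d(\rho_2)<d'$. Then choose $l_0$ with $2/\rho_1-1/l_0\ge2/\rho_2$.

*Case 1: $l<l_0$.* The error is bounded below by a constant, by (2).

*Case 2: $l_0\le l\le L^2$.* The parameter $\beta$ in Lemma 2 satisfies
$$l\,G_\beta\Big(1+\frac{2\delta-1}l\Big)\le l\,G_\beta(1+2/\rho_2)\le d(\rho_2)\,l\,G_\beta(0)\le d(\rho_2)L.$$
Thus $e_\sigma(\delta,l)\ge(2L^2)^{-C}e^{-d(\rho_2)L}$.

*Case 3: $l>L^2$.* Put $k=\lceil L\rceil$ and $F(z)=\operatorname{sinc}^k(\theta(z-\delta)/k)$. Then $F(\delta)=1$ and $\|F\|_2^2\le\pi k/\theta$. Since $\delta>L^2/\rho_1$, for large $L$,
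$$\sum_{\lambda\in\Lambda_l}|F(\lambda)|^2\le\sum_{j\ge\delta}\Big(\frac{k}{\theta j}\Big)^{2k}\le e^{-L}.$$
By (11), the error is at least a constant multiple of $1/L$.

In each case the error is at least $e^{-d'L}$ for large $L$, which proves (20).

Given $d'>d(\rho)$, choose $\rho_1>\rho$ with $d(\rho_1)<d'$. By (5) and (20),
$$D_\sigma(\rho)\ge(1-\rho/\rho_1)\,e^{-d'L}.$$
Letting $d'\downarrow d(\rho)$ completes the proof. ∎

## Appendix G: Proof of Theorem 4

**Achievability.** Suppose that type $j$ uses the periodic policy $(l_j,\tau_j)$, with $\sum_jl_j/\tau_j<\gamma$. Spread its $r$ sources as evenly as possible over the $\tau_j$ starting times. The load in any slot is at most
$$\sum_j\lceil r/\tau_j\rceil\,l_j\le r\sum_jl_j/\tau_j+\sum_jl_j,$$
which is at most $N$ for large $r$. Each source then has its single-source average error.

For part (a), use Theorem 1(a) at rates slightly above $R_j^*$. For part (b), let $d^*$ be the stated max–min value. If $d^*=0$, there is nothing to achieve. Otherwise use Theorem 3 at rates slightly below a maximizing allocation, and apply the continuity of the $d_j$.

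**Converse.** Suppose that each type $j$ is $(\varepsilon,1/\rho_j)$-limited, with $\sum_j\rho_j>\gamma$. Multiply (5) by $\rho_j$ and sum over all sources. Together they use at most $\gamma rT$ channels in $T$ slots. Hence, for every $r$,
$$D^{(r)}_\sigma\ge\frac{\varepsilon\,(\sum_j\rho_j-\gamma)}{J\max_j\rho_j}.\tag{21}$$

For part (a), choose $0<\rho_j<R_j^*$ with $\sum_j\rho_j>\gamma$. The proof of Theorem 1(a) supplies an $\varepsilon$ independent of $\sigma$, and (21) gives the error floor.

For part (b), fix $d'>d^*$, and let $\bar\rho_j=\sup\{\rho:d_j(\rho)<d'\}\in(0,\infty]$. If $\sum_j\bar\rho_j\le\gamma$, continuity and monotonicity would give an allocation with every exponent at least $d'$. This contradicts $d'>d^*$.

We can therefore choose $0<\rho_j<\bar\rho_j$ with $\sum_j\rho_j>\gamma$. By (20), the bound (21) holds with $\varepsilon=\mathrm{SNR}^{-d'}$ for all small $\sigma$. Letting $d'\downarrow d^*$ completes the proof. ∎
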